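# Tangent Set Squeezing Procedure for Chance-Constrained Programming With Quadratic Complex Gaussian Perturbation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The set squeezing procedure of He and Wu reaches either a local optimum or a boundary point of a chance-constrained program. This paper shows that the boundary point need not be locally optimal, even in a convex problem, and gives a stronger guarantee for a modified procedure. For Hermitian quadratic constraints, circular complex Gaussian uncertainty and outage target $p\le1/2$, two dimension-free inequalities are proved for the upper quantile $Q_p$. The first gives a second-order cone safe approximation that is exact to first order at any prescribed nonconstant form, with a cone coefficient of the optimal order $1/p$. The second is $Q_p(X+Y)\le Q_p(X)+Q_{cp}(Y)$, where $c>0$ is an absolute constant that is not optimized. For smooth constraints and a convex cost with a compact feasible sublevel set, on which no constraint is deterministic, the modified procedure stays feasible and reaches an $\epsilon$-stationary point of the exact problem in $O(\epsilon^{-2})$ iterations. If the constraint functions are also convex in the decision, every stationary point costs no more than the global optimum at outage target $cp/2$. The results are applied to mean squared error (MSE) constrained transceiver design.**

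***Index Terms*—Chance-constrained programming, complex Gaussian quadratic form, stationary point, probabilistic transceiver design.**

## I. Introduction

A design based on uncertain data is often required to meet its specification with a prescribed probability. In wireless communications, the uncertainty is usually a circular complex Gaussian channel error, and it enters the specification quadratically. Two standard cases are the following.

1) An MSE requirement gives a positive semidefinite quadratic function of the error [1].
2) A signal-to-interference-plus-noise ratio requirement gives an indefinite one [2].

The feasible set of such a chance-constrained programming (CCP) problem can be nonconvex. Convexity theorems require additional structure, such as joint quasiconvexity [3], a two-sided linear constraint [4], or generalized concavity of a radial function [5].

Convex safe approximations [6], [7] guarantee feasibility but not stationarity. Offset-based design [8] replaces the constraint by a condition on the mean and standard deviation, and [9] treats power loading for fixed beam directions. General-purpose local methods work with a difference-of-convex approximation [10], a smoothed constraint [11], [12], a sampled problem [13], or a Wasserstein robust problem [14]. Their stationarity guarantees do not bound the cost of an arbitrary stationary point.

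The closest work is the set squeezing procedure of He and Wu [1], [2], which keeps every iterate feasible for the exact constraint. Its main guarantee [1, Lemma 2] is that the limit is a local optimum *or a boundary solution*. The second alternative carries no optimality information, and it is the one that occurs in transceiver design [1, Proposition 1].

This paper first shows that the second alternative can be a real failure. It then proves the following for Hermitian quadratic constraints under circular complex Gaussian uncertainty, with outage targets at most $1/2$.

- There is a second-order cone constraint that is safe everywhere and tangent to the chance constraint at any chosen nonconstant form (Theorem 1).
- The quantile is subadditive once the outage level of *one* summand is reduced by an absolute factor (Theorem 2).
- Under smoothness, compactness and nondegeneracy assumptions, a tangent version of set squeezing approaches stationarity with an explicit iteration bound. If the constraint functions are convex in the decision, *every* stationary point is globally optimal up to an absolute factor in the outage target (Theorem 3).

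To our knowledge, Theorems 1 and 2 and the bound on all stationary points are new. The formulas for quantile derivatives are known [15]. The iteration follows the inner approximation and moving balls methods [16], [17], with a stationarity measure of the Topkis–Veinott type [18]. Theorem 3(a), which covers other distributions with differentiable quantiles, adapts their arguments.

Section II presents the feasible set analysis and the procedure, and Section III describes its two steps. Section IV treats transceiver design. Section V discusses sharpness, and Section VI concludes. Theorems 1 and 2 are proved in the appendices.

*Notation:* $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. For a random variable $X$, $\sigma(X)$ is its standard deviation, $\|X\|_2=(\mathbb EX^2)^{1/2}$, and $Q_p(X)=\min\{u:\Pr(X\le u)\ge1-p\}$. The expectation of $X$ restricted to an event $E$ is $\mathbb E[X;E]$. The symbols $C,c$ denote positive absolute constants that may change between lines.

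## II. Feasible Set Analysis and Tangent Set Squeezing Procedure

Consider

$$\min_{\mathbf w\in\mathcal C}\ h(\mathbf w)\quad\text{s.t.}\quad\Pr\{g_k(\mathbf w,\mathbf x)\le0\}\ge1-p_k,\quad k=1,\dots,K,\tag{1}$$

where $\mathcal C\subseteq\mathbb R^d$ is closed and convex, $h:\mathbb R^d\to\mathbb R$ is convex, and $0<p_k\le1/2$. Complex decisions are split into real and imaginary parts. The feasible set is $\mathcal W(\mathbf p)$, and the optimal value is $h^\star(\mathbf p)$, which is $+\infty$ if the set is empty. With

$$X_k(\mathbf w)=g_k(\mathbf w,\mathbf x),\qquad q_k(\mathbf w)=Q_{p_k}(X_k(\mathbf w)),$$

the constraints read $q_k(\mathbf w)\le0$.

*Definition 1:* Let $\mathcal H$ be the real vector space of forms

$$X=\mathbf x^H\mathbf A\mathbf x+2\,\mathrm{Re}(\mathbf b^H\mathbf x)+a,\qquad\mathbf A=\mathbf A^H,\ a\in\mathbb R,\tag{2}$$

where $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf I_n)$. Problem (1) follows the *Gaussian model* if every $X_k(\mathbf w)$ belongs to $\mathcal H$.

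Other means and covariances are covered by an affine substitution. No sign condition is placed on $\mathbf A$.

### A. Feasible Set Analysis

For a single constraint, the procedure of [1] obtains $\mathbf w_{i+1}$ by minimizing $h$ subject to $g(\mathbf w,\mathbf x)\le0$ for all $\mathbf x$ in the support subset $\{\mathbf x:g(\mathbf w_i,\mathbf x)\le q(\mathbf w_i)\}$. The following example shows its limitation.

*Property 1:* Let $w\in\mathbb C$, $x\sim\mathcal{CN}(0,1)$, $h(w)=-\mathrm{Re}\,w$ and $g(w,x)=|x-w|^2-r^2$, with $r>\sqrt{\ln(1/p)}$. The problem is convex. Nevertheless, from every interior starting point off the real axis, the procedure of [1] converges to a point that is not a local optimum. For any fixed $c\in(0,1)$, its limiting cost can exceed $h^\star(cp)$.

*Proof:* The function $\varrho(t)=Q_p(|x-t|)$ is continuous, strictly increasing and unbounded on $t\ge0$, and $\varrho(0)<r$. Hence the feasible set is a disc $|w|\le t_p$, where $\varrho(t_p)=r$.

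The support subset is the disc with center $w_i$ and radius $\varrho(|w_i|)$. The supremum of $g(w,\cdot)$ over it is $(|w-w_i|+\varrho(|w_i|))^2-r^2$, which is continuous as required in [1, Lemma 2]. Thus

$$w_{i+1}=w_i+r-\varrho(|w_i|).$$

The iterates move horizontally and converge to the boundary point with real part $(t_p^2-(\mathrm{Im}\,w_0)^2)^{1/2}$. The only local optimum is $w=t_p$.

If $r^2>\ln(1/(cp))$, then $h^\star(cp)<0$, while the limiting cost tends to zero as $|\mathrm{Im}\,w_0|\to t_p$. ∎

In this example the feasible subsets collapse to a point as the boundary is approached. To move along the boundary, one needs subsets that are tangent to it.

For a nonconstant $X_0\in\mathcal H$ and any $Y\in\mathcal H$, define

$$\mathcal L_{X_0}(Y)=\mathbb E[\,Y\mid X_0=Q_p(X_0)\,],\qquad
\omega(Y,X_0)=\sigma(Y)-\frac{\mathrm{Cov}(Y,X_0)}{\sigma(X_0)}.$$

The conditional expectation is the continuous version constructed in Appendix A. The function $\omega(\cdot,X_0)$ is convex and is defined for any square-integrable variables. The Cauchy–Schwarz inequality and $2\sigma(Y)\sigma(X_0)\le\sigma(Y)^2+\sigma(X_0)^2$ give

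$$0\le\omega(Y,X_0)\le\frac{\sigma(Y-X_0)^2}{2\sigma(X_0)}.\tag{3}$$

*Theorem 1:* There is an absolute constant $C_1$ such that the following holds for all $n$ and all $p\in(0,1/2]$. The quantile $Q_p$ is continuously differentiable on the nonconstant forms in $\mathcal H$, with derivative $\mathcal L_{X_0}$ at $X_0$. For every nonconstant $X_0\in\mathcal H$ and every $X\in\mathcal H$,

$$|Q_p(X)-\mathcal L_{X_0}(X)|\le\frac{C_1}{p}\,\omega(X,X_0).\tag{4}$$

*Proof:* See Appendix B. ∎

Therefore $\mathcal L_{X_0}(X)+(C_1/p)\,\omega(X,X_0)\le0$ implies the chance constraint, however far $X$ is from $X_0$. Its left side has the same value and derivative as $Q_p$ at $X_0$.

The next theorem compares the tangent plane with the feasible set at a smaller outage target.

*Theorem 2:* There is an absolute constant $c_1\in(0,1)$ such that, for all $n$, all $p\in(0,1/2]$ and all $X,Y\in\mathcal H$,

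$$Q_p(X+Y)\le Q_p(X)+Q_{c_1p}(Y).\tag{5}$$

If $X$ is nonconstant, then also

$$\mathcal L_X(Y)\le Q_{c_1p}(Y).\tag{6}$$

*Proof:* See Appendix C. ∎

The union bound gives (5) only with $Q_{p+c_1p}$ on the left. Keeping the level $p$ unchanged is what yields the following global structure.

*Property 2:* Under the Gaussian model, suppose that every $g_k(\cdot,\mathbf x)$ is convex on $\mathcal C$. Then $\mathcal W(\mathbf p)$ is star-shaped about every point of $\mathcal W(c_1\mathbf p)$.

*Proof:* Let $\mathbf w\in\mathcal W(\mathbf p)$, $\mathbf v\in\mathcal W(c_1\mathbf p)$ and $\theta\in[0,1]$. Convexity, monotonicity of quantiles and (5) give

$$q_k((1-\theta)\mathbf w+\theta\mathbf v)\le(1-\theta)q_k(\mathbf w)+\theta Q_{c_1p_k}(X_k(\mathbf v))\le0.\qquad∎$$

### B. Tangent Set Squeezing Procedure and Its Properties

Let $\mathbf w_0$ be feasible, and let $\mathcal S=\{\mathbf w\in\mathcal W(\mathbf p):h(\mathbf w)\le h(\mathbf w_0)\}$. Two assumptions are used.

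- **(A1)** Each $X_k$ is twice continuously differentiable as a map from a neighborhood of $\mathcal C$ into $L^2$. The set $\mathcal S$ is compact, and $\sigma_0=\min_{k,\mathbf w\in\mathcal S}\sigma(X_k(\mathbf w))>0$.
- **(A2)** Each $q_k$ is continuously differentiable near $\mathcal S$.

Under the Gaussian model, (A2) follows from (A1) and Theorem 1. Write the linearizations at $\mathbf w$ as

$$J_k(\mathbf v;\mathbf w)=X_k(\mathbf w)+X_k'(\mathbf w)(\mathbf v-\mathbf w),\qquad
\ell_k(\mathbf v;\mathbf w)=q_k(\mathbf w)+\nabla q_k(\mathbf w)^T(\mathbf v-\mathbf w).$$

In the Gaussian model, the chain rule gives $\ell_k(\mathbf v;\mathbf w)=\mathcal L_{X_k(\mathbf w)}(J_k(\mathbf v;\mathbf w))$, with $\mathcal L$ taken at level $p_k$.

*Definition 2:* For $\mathbf w\in\mathcal S$, let

$$\chi(\mathbf w)=\max_{\mathbf v\in\mathcal C,\ \|\mathbf v-\mathbf w\|\le1}\ \min\{h(\mathbf w)-h(\mathbf v),-\ell_1(\mathbf v;\mathbf w),\dots,-\ell_K(\mathbf v;\mathbf w)\}\ \ge0.$$

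The point is *stationary* if $\chi(\mathbf w)=0$, and *$\epsilon$-stationary* if $\chi(\mathbf w)<\epsilon$.

By convexity, $\mathbf w$ is stationary exactly when no $\mathbf v\in\mathcal C$ has $h(\mathbf v)<h(\mathbf w)$ and $\ell_k(\mathbf v;\mathbf w)<0$ for all $k$. By the convex theorem of the alternative [19, Theorem 21.1], this is the Fritz John condition for (1). It is the Karush–Kuhn–Tucker (KKT) condition whenever some $\mathbf v\in\mathcal C$ makes all $\ell_k(\mathbf v;\mathbf w)$ negative. A stationary point with no active constraint is a global optimum.

The procedure alternates two steps.

- ***P-step***: Evaluate $q_k(\mathbf w_i)$ and $\nabla q_k(\mathbf w_i)$. Stop if $\mathbf w_i$ is stationary. Otherwise set $\lambda=1$.
- ***O-step***: Minimize $h(\mathbf w)$ over $\mathbf w\in\mathcal C$ subject to

$$\ell_k(\mathbf w;\mathbf w_i)+\lambda\,\omega\big(J_k(\mathbf w;\mathbf w_i),X_k(\mathbf w_i)\big)+\frac\lambda2\|\mathbf w-\mathbf w_i\|^2\le0,\quad\forall k.\tag{7}$$

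If the minimizer is feasible for (1), it is accepted as $\mathbf w_{i+1}$. Otherwise $\lambda$ is doubled and the O-step is repeated. Both steps are assumed exact, and a sequence that stops is continued as a constant.

The bounds below use the following quantities.

- On $\mathcal S$, let $H_0$ bound all $|q_k|$ and $\|\nabla q_k\|$, and let $B$ bound the operator norms of all $X_k'$. Put $R=2H_0+1$ and $\Gamma=1+B^2/\sigma_0$.
- Let $M$ bound the operator norms of all $X_k''$ at the points of $\mathcal C$ within distance $R$ of $\mathcal S$.
- Let $D>0$ bound the diameter of $\mathcal S$. Put $E_0=h(\mathbf w_0)-h^\star(\mathbf p)$, $p_{\min}=\min_kp_k$, $c_0=c_1/2$, and

$$\bar\lambda=\max\Big\{1,\ \frac{C_1}{p_{\min}},\ M\Big(1+8\ln\frac1{c_1p_{\min}}\Big)\Big\}.$$

*Theorem 3:* Assume (A1).

(a) For any uncertainty distribution satisfying (A2), each O-step ends after finitely many doublings. The iterates are feasible, their costs are nonincreasing, and every cluster point is stationary.

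(b) Under the Gaussian model, each O-step solves at most $2+\log_2\bar\lambda$ convex problems. For $0<\epsilon\le1/2$, at most $\bar\lambda\Gamma E_0/\epsilon^2$ iterates fail to be $\epsilon$-stationary.

(c) Under the Gaussian model, suppose also that every $g_k(\cdot,\mathbf x)$ is convex on $\mathcal C$. Then every stationary point $\mathbf w\in\mathcal S$, however it was found, satisfies

$$h^\star(\mathbf p)\le h(\mathbf w)\le h^\star(c_0\mathbf p).\tag{8}$$

Moreover, with $\theta_0=\min\{1,c_0p_{\min}\sigma_0/(\bar\lambda\Gamma D^2)\}$,

$$h(\mathbf w_i)\le h^\star(c_0\mathbf p)+(1-\theta_0)^iE_0.\tag{9}$$

*Proof:* Suppose $\mathbf w_i\in\mathcal S$ and put $\mathbf d=\mathbf w-\mathbf w_i$. By (3), the left side of (7) lies between

$$\ell_k(\mathbf w;\mathbf w_i)+\tfrac\lambda2\|\mathbf d\|^2\quad\text{and}\quad\ell_k(\mathbf w;\mathbf w_i)+\tfrac{\lambda\Gamma}2\|\mathbf d\|^2.\tag{10}$$

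Thus (7) implies $\lambda\|\mathbf d\|^2\le2H_0(1+\|\mathbf d\|)$, and hence $\|\mathbf d\|\le R/\sqrt\lambda$. Since $\mathbf w_i$ satisfies (7), a minimizer $\mathbf w^+$ exists and $h(\mathbf w^+)\le h(\mathbf w_i)$. Accepted iterates therefore stay in $\mathcal S$.

Suppose that $\mathbf v\in\mathcal C$ has $\ell_k(\mathbf v;\mathbf w_i)\le-\delta<0$ for all $k$. Let $\theta\in[0,1]$ satisfy $\theta\lambda\Gamma\|\mathbf v-\mathbf w_i\|^2\le2\delta$. By (10) and $q_k(\mathbf w_i)\le0$, the point $\mathbf w_i+\theta(\mathbf v-\mathbf w_i)$ satisfies (7). Hence

$$h(\mathbf w^+)\le(1-\theta)h(\mathbf w_i)+\theta h(\mathbf v).\tag{11}$$

If $\chi(\mathbf w_i)\ge\epsilon$ with $\epsilon\le1/2$, take the maximizer in Definition 2 and $\theta=2\epsilon/(\lambda\Gamma)$. This gives

$$h(\mathbf w_i)-h(\mathbf w^+)\ge\frac{2\epsilon^2}{\lambda\Gamma}.\tag{12}$$

(a) Let $\chi(\mathbf w_i)\ge\epsilon$ and $\mathbf d=\mathbf w^+-\mathbf w_i$. Let $H_1$ be a Lipschitz constant of $h$ within distance $R$ of $\mathcal S$. By (12), $\lambda\|\mathbf d\|\ge2\epsilon^2/(\Gamma H_1)$, so (10) gives

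$$\ell_k(\mathbf w^+;\mathbf w_i)\le-\frac{\epsilon^2}{\Gamma H_1}\|\mathbf d\|.$$

By (A2), $q_k(\mathbf w^+)-\ell_k(\mathbf w^+;\mathbf w_i)=o(\|\mathbf d\|)$ uniformly over $\mathbf w_i\in\mathcal S$. Since $\|\mathbf d\|\le R/\sqrt\lambda$, the trial is accepted once $\lambda\ge\lambda_\epsilon$, for some $\lambda_\epsilon\ge1$ independent of $i$.

By (12), each such iteration reduces the cost by at least $\epsilon^2/(\lambda_\epsilon\Gamma)$. There are only finitely many of them, so $\chi(\mathbf w_i)\to0$.

Suppose a cluster point $\mathbf w$ had $\chi(\mathbf w)>0$, with maximizer $\mathbf v$. By convexity and continuity, the test point $(\mathbf w+\mathbf v)/2$ would give $\chi(\mathbf w_i)\ge\chi(\mathbf w)/4$ for all $\mathbf w_i$ near $\mathbf w$. This is a contradiction.

(b) Write $J_k=J_k(\mathbf w^+;\mathbf w_i)$. Taylor's formula gives $\|X_k(\mathbf w^+)-J_k\|_2\le M\|\mathbf d\|^2/2$. Apply (5), then (4) and the quantile bound (16) of Appendix A:

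$$q_k(\mathbf w^+)\le\ell_k(\mathbf w^+;\mathbf w_i)+\frac{C_1}{p_k}\,\omega(J_k,X_k(\mathbf w_i))+\Big(1+8\ln\frac1{c_1p_k}\Big)\frac M2\|\mathbf d\|^2.$$

Hence every trial with $\lambda\ge\bar\lambda$ is accepted, and the accepted value is at most $2\bar\lambda$. Summing (12) gives the iteration bound.

(c) It suffices to compare with points $\mathbf v\in\mathcal W(c_0\mathbf p)$ for which $h(\mathbf v)\le h(\mathbf w_0)$. These lie in $\mathcal S$. By Appendix A, the density of $X_k(\mathbf v)$ is at most $1/\sigma_0$, so

$$Q_{c_1p_k}(X_k(\mathbf v))\le Q_{c_0p_k}(X_k(\mathbf v))-c_0p_k\sigma_0\le-c_0p_{\min}\sigma_0.$$

For any $\mathbf w\in\mathcal S$, convexity gives $J_k(\mathbf v;\mathbf w)\le X_k(\mathbf v)$ pointwise. By (6),

$$\ell_k(\mathbf v;\mathbf w)\le\mathcal L_{X_k(\mathbf w)}(X_k(\mathbf v))\le-c_0p_{\min}\sigma_0<0.$$

If $\mathbf w$ is stationary, this forces $h(\mathbf w)\le h(\mathbf v)$, which proves (8). At $\mathbf w=\mathbf w_i$, it allows $\theta=\theta_0$ in (11). Iterating and taking the infimum over $\mathbf v$ proves (9). ∎

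Theorem 3 applies equally to interior and boundary limits, and its bounds have no explicit dependence on $n$, $d$ or $K$. By Property 1, the procedure of [1] does not satisfy (8) for any constant.

## III. The Two Steps for Quadratically Perturbed CCP

### A. Conic Form of the O-Step

For the form (2),

$$\sigma(X)^2=\|\mathbf A\|_F^2+2\|\mathbf b\|^2,\qquad
\mathrm{Cov}(X,X_0)=\mathrm{Tr}(\mathbf A\mathbf A_0)+2\,\mathrm{Re}(\mathbf b^H\mathbf b_0).$$

The coefficients of $J_k(\mathbf w;\mathbf w_i)$ are affine in $\mathbf w$. Hence (7) is second-order cone representable, and the matrix inequalities of [1] are not needed. The doubling rule does not use the values of $C_1$ or $c_1$.

### B. Quantile and Gradient Evaluation in the P-Step

Let $X$ be given by (2), and let $Y\in\mathcal H$ have quadratic coefficient $\mathbf B$. For real $s$ with $\mathbf I-s\mathbf A\succ0$, put $\mathbf S=(\mathbf I-s\mathbf A)^{-1}$. Completing the square gives

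$$\mathbb Ee^{sX}=\det(\mathbf S)\,e^{sa+s^2\mathbf b^H\mathbf S\mathbf b},\qquad
\mathbb E[Ye^{sX}]=\mathbb Ee^{sX}\,\big(\mathrm{Tr}(\mathbf B\mathbf S)+Y(s\mathbf S\mathbf b)\big),$$

where $Y(s\mathbf S\mathbf b)$ is the form $Y$ evaluated at $\mathbf x=s\mathbf S\mathbf b$.

These are the Laplace transforms of the density $f$ of $X$ and of the density $f_Y$ of the measure $\mathbb E[Y;X\in du]$. Since $\mathcal L_X(Y)=f_Y(z)/f(z)$ at $z=Q_p(X)$, the P-step needs only one-dimensional inversions.

## IV. Probabilistic MSE Constrained Multiantenna Transceiver Design

In the downlink model of [1], the precoder is $\mathbf G$. User $k$ receives $L_k$ streams with equalizer $\mathbf F_k$, and

$$\mathrm{MSE}_k=\|\mathbf F_k\mathbf H_k\mathbf G-\mathbf D_k\|_F^2+\mathrm{Tr}(\mathbf F_k\mathbf R_k\mathbf F_k^H).$$

Here $\mathbf D_k$ selects the streams of user $k$, so $\|\mathbf D_k\|_F^2=L_k$. The noise covariance is $\mathbf R_k\succ0$, and $\mathrm{vec}(\mathbf H_k)\sim\mathcal{CN}(\mathrm{vec}(\hat{\mathbf H}_k),\boldsymbol\Sigma_k)$ with $\boldsymbol\Sigma_k\succ0$. The design problem is

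$$\min_{\mathbf G,\{\mathbf F_k\}}\|\mathbf G\|_F^2\quad\text{s.t.}\quad\Pr\{\mathrm{MSE}_k\le\varepsilon_k\}\ge1-p_k,\quad\forall k.\tag{13}$$

For this problem, [1, Proposition 1] states that all constraints are active at the limit. The tangent procedure gives optimality conditions.

*Proposition 1:* Let $0<\varepsilon_k<L_k$ and $0<p_k\le1/2$.

(a) From any feasible initialization, Theorem 3(a) and (b) apply to (13), and every cluster point is a KKT point.

(b) If every user has one antenna, the power of every KKT point is at most the globally minimal power for the outage targets $c_0p_k$.

*Proof:* (a) Each constraint involves one channel, so the whitened errors can be stacked into one standard Gaussian vector. The set $\mathcal S$ is closed because $Q_p$ is continuous on $\mathcal H$. It is bounded because the power bounds $\mathbf G$, and feasibility implies $\mathrm{Tr}(\mathbf F_k\mathbf R_k\mathbf F_k^H)\le\varepsilon_k$.

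The form $\mathrm{MSE}_k$ is constant only if $\mathbf G=\mathbf 0$ or $\mathbf F_k=\mathbf 0$. In either case $\mathrm{MSE}_k\ge L_k>\varepsilon_k$, so the point is infeasible. Hence (A1) holds.

Along the curve $(t\mathbf G,\{\mathbf F_k/t\})$, only the noise terms change. The derivative of $q_k$ at $t=1$ is $-2\mathrm{Tr}(\mathbf F_k\mathbf R_k\mathbf F_k^H)<0$ for all $k$. Thus every stationary point is a KKT point.

(b) The equalizers are now nonzero scalars. Multiplying column $k$ of $\mathbf G$ by a unit-modulus number and dividing $F_k$ by it preserves the power and all MSEs. We may therefore take $F_k=1/a_k$ with $a_k>0$, both at the KKT point and at any competing design.

Feasibility implies $a_k\ge\sqrt{R_k/\varepsilon_k}$, and these inequalities define $\mathcal C$. The function

$$a_k(\mathrm{MSE}_k-\varepsilon_k)=\frac{\|\mathbf H_k\mathbf G-a_k\mathbf D_k\|^2+R_k}{a_k}-\varepsilon_ka_k$$

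is jointly convex in $(\mathbf G,a_k)$ and defines the same chance constraint. Its quantile is $a_kq_k$, so the point remains a KKT point after the $k$th multiplier is divided by $a_k$.

Take this point as $\mathbf w_0$. Assumption (A1) is preserved, because $|F_k|$ is bounded away from zero on the compact set $\mathcal S$. Now apply (8). ∎

## V. Sharpness and Discussions

*Proposition 2:* Fix $p\in(0,1/2]$.

(a) Any coefficient that can replace $C_1/p$ in (4) for all $n$ is at least $1/(3p)$.

(b) Under the Gaussian model, finding a global optimum of (1) is NP-hard, even for one constraint affine in $\mathbf w$, linear $h$ and polyhedral $\mathcal C$. In this class, (8) is false with $c_0=1$.

*Proof:* Let $N=\sqrt2\,\mathrm{Re}\,x_n$, let $X$ depend only on the other coordinates, and put $q(t)=Q_p(X+tN)$. For $t>0$, let $f^t$ be the density of $X+tN$. The heat equation gives $q'(t)=-t(f^t)'(q(t))/f^t(q(t))$. If the density $f$ of $X$ is smooth and positive near $z=q(0)$, then

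$$\lim_{t\downarrow0}q'(t)/t=-f'(z)/f(z).\tag{14}$$

(a) Take $X=3p|x_1|^2-|x_2|^2$. For $u\ge0$,

$$\Pr(X>u)=\frac{3p}{1+3p}\,e^{-u/(3p)}.$$

Thus $z>0$, and (14) gives $q(t)-z\sim t^2/(6p)$. On the other hand, $\mathcal L_X(X+tN)=z$ and $\omega(X+tN,X)\le t^2/2$.

(b) Take $X=-|x_1|^2$, so that $f(u)=e^u$ for $u<0$. By (14), $q$ decreases strictly on some interval $[0,t_0]$, where $t_0$ is rational and depends only on $p$. Let $\mathcal P$ be a polytope, scaled to lie in the ball of radius $t_0$. Minimize $\tau$ over $(\tau,\mathbf v)\in\mathbb R\times\mathcal P$ with

$$g=-|x_1|^2+\sqrt2\sum_jv_j\,\mathrm{Re}\,x_{j+1}-\tau.$$

The constraint is $q(\|\mathbf v\|)\le\tau$. An optimal $\mathbf v$ therefore maximizes the Euclidean norm over $\mathcal P$, which is NP-hard [20]. For $\mathcal P=[-t_0,t_0]$, the point $(z,0)$ is stationary but not optimal. ∎

The complex structure is essential in Theorem 2. For a real standard Gaussian $N$, take $X=N$ and $Y=-(N-Q_p(N))^2$. Then $\mathbb E[Y\mid X=Q_p(X)]=0$, while every quantile of $Y$ is negative. Hence (6) fails for real quadratic forms, whatever the constant.

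The results have three further limitations. First, the proof gives a very small $c_0$, so (8) is a structural guarantee rather than a numerical design rule. Second, Theorem 3 proves stationarity of cluster points, not their local optimality or convergence of the whole sequence. Third, numerical errors in the two steps are not analyzed.

## VI. Conclusion

Set squeezing can stop at a boundary point that is not locally optimal. For Hermitian quadratic constraints under circular complex Gaussian uncertainty, the support subsets can be replaced by tangent conic constraints that are safe in every dimension. Under (A1), the resulting procedure approaches stationarity at an explicit rate. When the constraint functions are also convex in the decision, all stationary points are globally optimal up to an absolute factor in the outage target.

## Appendix A: Auxiliary Results

Let $\gamma=\mathcal{CN}(\mathbf 0,\mathbf I)$. A *Gaussian law* means a nondegenerate circular complex Gaussian law. An index $\nu$ means that a quantity is computed under $\nu$ instead of $\gamma$. The space $\mathcal H$ is invariant under invertible complex affine maps, so results for $\gamma$ apply to any Gaussian law after whitening.

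*1) Log-concavity.* Every nonconstant $X\in\mathcal H$ has a log-concave density under every Gaussian law. After whitening and diagonalization, $X$ is a constant plus independent terms, each a real Gaussian or a multiple of some $|x_j+m|^2$. The latter has density $e^{-u-|m|^2}I_0(2|m|\sqrt u)$ on $u\ge0$. This is log-concave (see also [21]), since $I_0(2\sqrt v)=\prod_l(1+4v/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function $J_0$. Convolution preserves log-concavity.

In particular, quantiles are unique, and $Q_p$ is continuous on $\mathcal H$.

Let $Z$ have a log-concave density $\varphi$, mean zero and variance one. By [22, Lemmas 5.4 and 5.5],

$$\varphi\le1,\qquad\varphi(0)\ge1/8,\qquad1/e\le\Pr(Z\ge0)\le1-1/e.\tag{15}$$

The hazard rate of $Z$ is nondecreasing, so it is at least $1/8$ to the right of zero. Given $Z\ge0$, the variable $Z$ is therefore stochastically smaller than an exponential variable with mean 8. Together with (15), this gives, for $Y\in\mathcal H$ and $V\ge0$,

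$$Q_p(Y)\le(1+8\ln(1/p))\|Y\|_2,\tag{16}$$

$$\frac1{e(1+8V)}\le\mathbb E[e^{-VZ};Z\ge0]\le\frac2{1+V}.\tag{17}$$

If $W$ has a smooth positive log-concave density $\varphi$ and distribution function $F$, then

$$\varphi(0)\le\frac9{\|W\|_2},\qquad|\varphi'|\le\frac{\varphi^2}{\min(F,1-F)}.\tag{18}$$

For the first bound, (15) gives $\varphi(\mathbb EW)\ge\varphi(0)/8$. By log-concavity, $\varphi\ge\varphi(0)/8$ between $0$ and $\mathbb EW$. Hence $|\mathbb EW|\le8/\varphi(0)$, while $\sigma(W)\le1/\varphi(0)$ by (15). For the second, integrate $\varphi(v)\le\varphi(u)e^{(v-u)\varphi'(u)/\varphi(u)}$ over the half-line from $u$ on which the right side decays.

*2) Change of Gaussian law.* Let $\nu=\mathcal{CN}(\mathbf m,\mathbf S)$, where $\mathbf S$ has eigenvalues $r_j$. Put $r_+=\max(1,\max_jr_j)$ and $r_-=\min(1,\min_jr_j)$. For the form (2),

$$\sigma_\nu(X)^2=\|\mathbf S^{1/2}\mathbf A\mathbf S^{1/2}\|_F^2+2\|\mathbf S^{1/2}(\mathbf A\mathbf m+\mathbf b)\|^2.\tag{19}$$

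The triangle inequality then gives

$$\frac{r_-}{2(1+\|\mathbf m\|)}\,\sigma(X)\le\sigma_\nu(X)\le2\big(r_++\sqrt{r_+}\,\|\mathbf m\|\big)\sigma(X).\tag{20}$$

Let $\Lambda$ and $V$ be the mean and standard deviation of $\ln(d\nu/d\gamma)$ under $\nu$. With $\psi(r)=r-1-\ln r$,

$$\Lambda=\|\mathbf m\|^2+\sum_j\psi(r_j),\qquad V^2=\|\mathbf S-\mathbf I\|_F^2+2\mathbf m^H\mathbf S\mathbf m.\tag{21}$$

*3) Regular forms and tilting.* Call the form (2) *regular* if some $\mathbf u$ has $\mathbf A\mathbf u=\mathbf 0$ and $\mathbf b^H\mathbf u\ne0$. This property is affine invariant. A regular form has an independent real Gaussian summand, so its density $f$ is smooth and positive. Any form becomes regular on adding $\epsilon N$, where $N=\sqrt2\,\mathrm{Re}\,x_{n+1}$ uses a new coordinate.

For a function $P$ of $\mathbf x$, let $f_P$ be the density of $\mathbb E[P;X\in du]$. If $X$ is regular, solving $X=z$ for its Gaussian summand defines a conditional law $\mu$ with $\mathbb E_\mu P=f_P(z)/f(z)$.

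For regular $X$ and any real $z$, there is a real $s$ such that the Gaussian law $d\nu\propto e^{sX}d\gamma$ has $\mathbb E_\nu X=z$. Indeed, the convex function $\ln\mathbb Ee^{sX}$ diverges at any finite endpoint of its domain, and $X$ is unbounded in both directions. Its derivative therefore takes every real value. We call $\nu$ the *tilt of $X$ to $z$*. It satisfies

$$\ln(d\nu/d\gamma)=s(X-z)+\Lambda,\qquad V=|s|\,\sigma_\nu(X).\tag{22}$$

The conditional law given $X=z$ is the same under $\gamma$ and $\nu$.

If $s\ge0$, then $\Pr(X\ge z)=e^{-\Lambda}\mathbb E_\nu[e^{-VZ};Z\ge0]$, where $Z=(X-z)/\sigma_\nu(X)$. If $s<0$, the analogous identity holds for the lower tail. By (17),

$$p\le\frac{2e^{-\Lambda}}{1+V}\qquad\text{if }z=Q_p(X)\text{ and }p\le1/2,\tag{23}$$

$$\Pr(X\ge z)\ge\frac{e^{-\Lambda}}{e(1+8V)}\qquad\text{if }z\ge\mathbb EX.\tag{24}$$

*Lemma 1:* Let $X$ be regular, with $\mathbb EX=0$ and $\sigma(X)=1$. For every real polynomial $P$ of degree at most four in $(\mathrm{Re}\,\mathbf x,\mathrm{Im}\,\mathbf x)$,

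$$|f_P(0)|+|f_P'(0)|\le C\|P\|_2\,f(0).$$

*Proof:* Write $\mathbf x=\alpha\boldsymbol\eta+\sqrt{1-\alpha^2}\,\boldsymbol\zeta$, where $\boldsymbol\eta,\boldsymbol\zeta$ are independent with law $\gamma$, and $\alpha^2=1/10$. Let $P=\sum_{l\le4}P_l$ be the Hermite expansion, and put $\tilde P=\sum_l\alpha^{-l}P_l$. Mehler's formula [23] gives $\mathbb E[\tilde P(\boldsymbol\eta)\mid\mathbf x]=P(\mathbf x)$. Therefore

$$f_P(u)=\mathbb E[\tilde P(\boldsymbol\eta)\varphi_\eta(u)],\qquad\|\tilde P\|_2\le100\|P\|_2,\tag{25}$$

where $\varphi_\eta$ is the density of $X$ given $\boldsymbol\eta$. This density is log-concave. By (19), its variance is

$$\sigma_\eta^2=(1-\alpha^2)^2\|\mathbf A\|_F^2+2(1-\alpha^2)\|\alpha\mathbf A\boldsymbol\eta+\mathbf b\|^2.$$

Put $T=\|\mathbf A\boldsymbol\eta\|/\|\mathbf A\|_F$, with $T=0$ if $\mathbf A=\mathbf 0$. Then

$$1\le\|\mathbf A\|_F+\sqrt2\|\mathbf b\|\le(1+\sqrt2\alpha T)\|\mathbf A\|_F+\sqrt2\|\alpha\mathbf A\boldsymbol\eta+\mathbf b\|\le C(1+T)\sigma_\eta.$$

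For $\mathbf A\ne\mathbf 0$, $T^2$ is a convex combination of unit exponential variables, so $\mathbb ET^8\le24$. Hence $\mathbb E\sigma_\eta^{-8}\le C$.

Borell's reverse hypercontractive inequality [24] states the following. For $v\ge0$ and nonzero exponents $s<r<1$ with $\alpha^2\le(1-r)/(1-s)$,

$$\big(\mathbb E\,(\mathbb E[v(\mathbf x)\mid\boldsymbol\eta])^s\big)^{1/s}\ge(\mathbb Ev^r)^{1/r}.$$

Let $F_\eta=\Pr(X\le0\mid\boldsymbol\eta)$. Apply the inequality with $s=-4$ and $r=1/2$ to the indicators of $\{X\le0\}$ and $\{X>0\}$. By (15), both $\mathbb EF_\eta^{-4}$ and $\mathbb E(1-F_\eta)^{-4}$ are at most $e^8$.

By (15) and (18),

$$\varphi_\eta(0)\le\sigma_\eta^{-1},\qquad|\varphi_\eta'(0)|\le\frac{\sigma_\eta^{-2}}{\min(F_\eta,1-F_\eta)}.$$

The moment bounds above and the Cauchy–Schwarz inequality show that both quantities have second moment at most $C$. Each $\varphi_\eta$ is a convolution with one fixed Gaussian density, so (25) can be differentiated under the expectation. A second use of Cauchy–Schwarz, with $f(0)\ge1/8$, finishes the proof. ∎

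Formula (25) and the bound on $\sigma_\eta^{-1}$ do not use regularity. For any nonconstant $X$, each $\varphi_\eta$ is continuous in the interior of the range of $X$. By dominated convergence, (25) defines a bounded version of $f_P$ that is continuous there. This version defines $\mathcal L_X(Y)=f_Y(z)/f(z)$ at $z=Q_p(X)$.

*Lemma 2:* Let $X$ be regular with $\mathbb EX=0$, and let $\mu$ be the conditional law given $X=0$. For every $W\in\mathcal H$ with $\mathbb Ee^W<\infty$,

$$\mathbb E_\mu W\le\ln\mathbb Ee^W+C.$$

*Proof:* Normalize $\sigma(X)=1$. Put $\mathbf m=\mathbb E_\mu\mathbf x$ and $\mathbf S=\mathbb E_\mu(\mathbf x-\mathbf m)(\mathbf x-\mathbf m)^H$. Lemma 1 gives $|\mathbb E_\mu Y-\mathbb EY|\le C\sigma(Y)$ for all $Y\in\mathcal H$. Taking linear and purely quadratic $Y$ yields

$$\|\mathbf m\|\le C,\qquad\|\mathbf S-\mathbf I\|_F\le C.\tag{26}$$

We next show that $\mathbf S\succeq c\mathbf I$. Rotate the coordinates so that $S_{11}$ is the smallest eigenvalue. For $0<\delta\le1$, let

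$$W_0=-|x_1-m_1|^2/\delta,\qquad d\nu\propto e^{W_0}d\gamma.$$

Then $\mathbb Ee^{W_0}\le\delta$. Under $\nu$, the first coordinate has variance $\delta'=\delta/(1+\delta)\le1/2$ and mean $m'=m_1/(1+\delta)$. The other coordinates are unchanged.

Put $\kappa=(\mathbb E_\nu X^2)^{1/2}$ and $\tilde{\mathbf b}=\mathbf b+m'\mathbf A\mathbf e_1$. By (19),

$$\|\mathbf A-A_{11}\mathbf e_1\mathbf e_1^H\|_F\le\kappa/\sqrt{\delta'},\qquad\|\tilde{\mathbf b}\|\le\kappa/\sqrt{\delta'}.$$

Since $\mathbb EX=0$, the constant term of $X$ is $-\mathrm{Tr}\,\mathbf A$. Consequently,

$$\mathbb E_\nu X=-A_{11}(1-\delta'+|m'|^2)+2\,\mathrm{Re}\big(\overline{\tilde b_1}\,m'\big).$$

As $|\mathbb E_\nu X|\le\kappa$ and $|m'|\le C$, this gives $|A_{11}|\le C\kappa/\sqrt\delta$. Combining these bounds yields $1=\sigma(X)\le C\kappa/\sqrt\delta$.

Let $f^\nu$ be the density of $X$ under $\nu$. Jensen's inequality, (15) and (18) give

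$$e^{-S_{11}/\delta}\le\mathbb E_\mu e^{W_0}=\mathbb Ee^{W_0}\,\frac{f^\nu(0)}{f(0)}\le\frac{72\delta}{\kappa}\le C\sqrt\delta.$$

For a sufficiently small absolute $\delta$, the right side is at most $1/e$. Hence $S_{11}\ge\delta$.

Finally, let $\nu_*=\mathcal{CN}(\mathbf m,\mathbf S)$. Since $\psi(r)\le(r-1)^2/r$, (21) and (26) show that the relative entropy of $\nu_*$ with respect to $\gamma$ is at most $C$. Every form in $\mathcal H$ has the same mean under $\mu$ and $\nu_*$. By Jensen's inequality,

$$\mathbb E_\mu W=\mathbb E_{\nu_*}W\le\ln\mathbb Ee^W+\mathbb E_{\nu_*}\ln(d\nu_*/d\gamma)\le\ln\mathbb Ee^W+C.\qquad∎$$

## Appendix B: Proof of Theorem 1

First let $X$ contain a summand $\epsilon N$ that is independent of both the rest of $X$ and a given $Y\in\mathcal H$. The function $\Psi(t,u)=\Pr(X+tY>u)$ is smooth. At $t=0$,

$$\Psi_u=-f,\qquad\Psi_t=f_Y,\qquad\Psi_{tt}=-f_{Y^2}'.$$

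Put $q(t)=Q_p(X+tY)$ and $z=q(0)$. Differentiating $\Psi(t,q(t))=p$ twice gives the formulas of [15]:

$$q'(0)=y:=\frac{f_Y(z)}{f(z)},\qquad q''(0)=-\frac{f'_{(Y-y)^2}(z)}{f(z)}.\tag{27}$$

Let $\beta=\mathrm{Cov}(X,Y)/\sigma(X)^2$ and $U=Y-y-\beta(X-z)$. Then

$$f_{U^2}(u)=f_{(Y-y)^2}(u)-2\beta(u-z)f_{Y-y}(u)+\beta^2(u-z)^2f(u).$$

Since $f_{Y-y}(z)=0$, we have $q''(0)=-f'_{U^2}(z)/f(z)$ and $\mathbb E[U\mid X=z]=0$.

Let $\nu=\mathcal{CN}(\mathbf m,\mathbf S)$ be the tilt of $X$ to $z$. By (22), $f_P(u)=e^{-s(u-z)-\Lambda}f_P^\nu(u)$. Lemma 1, applied under $\nu$ to $(X-z)/\sigma_\nu(X)$, gives

$$|q''(0)|\le C\,\frac{1+V}{\sigma_\nu(X)}\,(\mathbb E_\nu U^4)^{1/2}.$$

For polynomials of degree two, hypercontractivity gives $(\mathbb E_\nu U^4)^{1/2}\le9\,\mathbb E_\nu U^2$ [23]. Since the conditional mean of $U$ vanishes, Lemma 1 with $P=U-\mathbb E_\nu U$ gives $|\mathbb E_\nu U|\le C\sigma_\nu(U)$. Using both sides of (20), we obtain

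$$|q''(0)|\le\frac{C(1+V)(1+\|\mathbf m\|)(r_++\sqrt{r_+}\|\mathbf m\|)^2}{r_-}\cdot\frac{\sigma(U)^2}{\sigma(X)}.\tag{28}$$

Put $\Lambda_0=\Lambda-\psi(r_-)\ge0$. From (21) and $\psi(r)\ge(r-1)^2/(2\max(1,r))$,

$$\|\mathbf m\|^2\le\Lambda_0,\qquad r_+\le2+2\Lambda_0,\qquad\|\mathbf S-\mathbf I\|_F^2\le1+2r_+\Lambda_0.$$

Thus $V\le C(1+\Lambda_0)$. Also $1/r_-\le e^{1+\psi(r_-)}$. The first factor in (28) is therefore at most

$$C(1+\Lambda_0)^4e^{\psi(r_-)}\le Ce^\Lambda\le C_1/p,$$

where the last step uses (23). With $\rho=C_1/p$, this proves

$$|q''(0)|\le\rho\,\frac{\sigma(U)^2}{\sigma(X)}=\rho\,\frac{d^2}{dt^2}\sigma(X+tY)\Big|_{t=0}.$$

Consequently, for every $\epsilon>0$, both functions $X\mapsto\rho\,\sigma(X+\epsilon N)\pm Q_p(X+\epsilon N)$ are convex on $\mathcal H$. Letting $\epsilon\downarrow0$ shows that $\rho\sigma+Q_p$ and $\rho\sigma-Q_p$ are convex.

Their sum $2\rho\sigma$ is differentiable at every nonconstant form. Subdifferentials of finite convex functions add, so each of the two functions is differentiable there. A differentiable convex function has a continuous gradient, and gradients converge when differentiable convex functions converge pointwise to it [19, Theorems 25.5 and 25.7].

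Adding $\epsilon N$ to $X_0$ convolves $f$ and $f_Y$ with a Gaussian kernel. Both functions are bounded and continuous near $Q_p(X_0)$. Passing to the limit in the first formula of (27) therefore identifies the derivative of $Q_p$ as $\mathcal L_{X_0}$.

Finally, $\rho\sigma\pm Q_p$ are positively homogeneous. Their gradient inequalities at $X_0$ read

$$\rho\sigma(X)\pm Q_p(X)\ge\rho\,\frac{\mathrm{Cov}(X,X_0)}{\sigma(X_0)}\pm\mathcal L_{X_0}(X),$$

which is (4). ∎

## Appendix C: Proof of Theorem 2

First suppose that $X$ and $Y$ are regular. Put $z=Q_p(X)$, let $\mu$ be the conditional law given $X=z$, and put $y=\mathbb E_\mu Y$. We prove

$$\Pr(Y\ge y)\ge c_1p.\tag{29}$$

If $y\le\mathbb EY$, this follows from (15). Assume therefore that $y>\mathbb EY$.

Let $\nu$ be the tilt of $X$ to $z$, with parameters $\Lambda,V$. Let $\nu'$ be the tilt of $Y$ to $y$, with parameters $\Lambda',V'$. Define

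$$W=\tfrac12\ln(d\nu'/d\nu)\in\mathcal H,\qquad\beta=\mathbb E_\nu e^W,$$

so that $\beta$ is the Bhattacharyya coefficient of the two laws. By (22), $\mathbb E_\mu W=(\Lambda'-\Lambda)/2$. Lemma 2, applied under $\nu$ to $X-z$, gives $(\Lambda'-\Lambda)/2\le\ln\beta+C$. That is,

$$e^{-\Lambda'}\ge c\,e^{-\Lambda}\beta^{-2}.\tag{30}$$

We claim that the same factor controls $V'$:

$$1+V'\le C(1+V)\beta^{-2}.\tag{31}$$

Choose coordinates in which $\nu$ is standard and $\nu'=\mathcal{CN}(\mathbf m,\mathbf S)$ with $\mathbf S=\mathrm{diag}(r_j)$. Put

$$\tau=\frac{\|\mathbf m\|^2}{r_+},\qquad u_j=\frac{(r_j-1)^2}{4r_j},\qquad\Pi=\prod_j(1+u_j).$$

Gaussian integration gives

$$\beta^{-2}=\Pi\,\exp\Big(\sum_j\frac{|m_j|^2}{1+r_j}\Big)\ge\Pi\,e^{\tau/2}.$$

Since $1+u_j\ge\max(1,r_j/4)$, we have $r_+\le4\Pi$. It follows that

$$\|\mathbf S-\mathbf I\|_F^2\le4r_+\sum_ju_j\le16\Pi^2.$$

Now split $\ln(d\nu'/d\gamma)=\ln(d\nu'/d\nu)+\ln(d\nu/d\gamma)$. With $\nu$ as the reference law, apply (21) to the first term and (20) to the second:

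$$V'\le\|\mathbf S-\mathbf I\|_F+r_+\sqrt{2\tau}+2r_+(1+\sqrt\tau)V\le C\,\Pi(1+\sqrt\tau)(1+V).$$

Since $1+\sqrt\tau\le Ce^{\tau/2}$, this proves (31).

Combining (24), (30), (31) and (23), the factors $\beta^{-2}$ cancel:

$$\Pr(Y\ge y)\ge\frac{c\,e^{-\Lambda'}}{1+V'}\ge\frac{c\,e^{-\Lambda}}{1+V}\ge c_1p.$$

This proves (29), and hence (6), for regular $X$ and $Y$.

For arbitrary $Y$, add a small real Gaussian summand on a new coordinate. This leaves $y$ unchanged. By continuity of the quantile, (6) holds for regular $X$ and all $Y\in\mathcal H$.

Finally, let $X,Y\in\mathcal H$ be arbitrary. The form $X+\epsilon N+tY$ is regular for every $t$, so

$$Q_p(X+\epsilon N+Y)-Q_p(X+\epsilon N)=\int_0^1\mathcal L_{X+\epsilon N+tY}(Y)\,dt\le Q_{c_1p}(Y).$$

Letting $\epsilon\downarrow0$ proves (5). Replacing $Y$ by $tY$ in (5), dividing by $t$ and letting $t\downarrow0$ proves (6) for every nonconstant $X$. ∎
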